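\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\def\R{\mathbb R}
\def\N{\mathbb N}
\DeclareMathOperator{\Sing}{Sing}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\title{The strong Sard conjecture in dimension three\\ for smooth Martinet surfaces and for tame distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $\Delta$ be a smooth totally nonholonomic distribution of rank two on a three-manifold. The strong Sard conjecture predicts that the singular horizontal paths issued from a point sweep out a set of Hausdorff dimension at most one. It was known for generic and for analytic distributions. We prove it when the Martinet surface is smooth, where only the vanishing of the two-dimensional measure was known. More generally, we prove it when the Martinet surface is locally definable in an o-minimal structure and $\Delta$ is tangent to its singular set. We also prove it, with no tangency condition, when $\Delta$ itself is locally definable, which covers quasianalytic Denjoy--Carleman classes. Two examples show that the swept set may have positive area when the Martinet surface is a union of two transverse planes, and may fail to have $\sigma$-finite length when it is a single plane.
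\end{abstract}

\section{Introduction}\label{Intro}

Let $M$ be a smooth connected manifold of dimension three and let $\Delta$ be a smooth distribution of rank two on $M$ (smooth always means $C^\infty$). We assume that $\Delta$ is totally nonholonomic: its local sections and their iterated Lie brackets span $TM$. A horizontal path is an absolutely continuous path, with square integrable derivative, which is tangent to $\Delta$ almost everywhere. The horizontal paths $\gamma:[0,1]\to M$ issued from a point $x$ form a Hilbert manifold, and the critical points of the end-point mapping $\gamma\mapsto\gamma(1)$ are called singular. We study the set of critical values
$$
\mathcal X^x:=\bigl\{\gamma(1)\ \vert\ \gamma \text{ is a singular horizontal path and } \gamma(0)=x\bigr\}.
$$
Background on the Sard problem for end-point mappings can be found in \cite[Chapter 10]{montgomery}.

In dimension three, singular paths are governed by the Martinet surface, which is the closed set
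$$
\Sigma:=\bigl\{x\in M\ \vert\ \Delta(x)+[\Delta,\Delta](x)\neq T_xM\bigr\}.
$$
Indeed, the non-constant singular paths are exactly the non-constant horizontal paths lying in $\Sigma$, see \cite[Proposition A.2]{br}. Since $\Sigma$ is Lebesgue negligible, the meaningful questions concern Hausdorff measures. In the terminology of \cite{bfpr}, the \emph{Sard conjecture in dimension three} asserts that $\mathcal H^2(\mathcal X^x)=0$, and the \emph{strong Sard conjecture} asserts that $\mathcal X^x$ has Hausdorff dimension at most one. No smaller dimension is possible, unless $\mathcal X^x=\{x\}$.\\

Zelenko and Zhitomirskii \cite{zz} proved the strong conjecture for generic distributions. Belotto da Silva and Rifford \cite{br} obtained $\mathcal H^2(\mathcal X^x)=0$ in two cases: when $\Sigma$ is smooth, and when $\Delta$ is analytic and tangent to the singular set of the analytic space attached to $\Sigma$. Belotto da Silva, Figalli, Parusi\'nski and Rifford \cite{bfpr} then proved the strong conjecture for all analytic distributions. Their proof uses resolution of singularities and the regularity of transition maps of planar analytic vector fields. In higher dimension, $\mathcal X^x$ is Lebesgue negligible for rank three in dimension four and for generic distributions of corank one \cite{bpr}. On the other hand, Lerario, Rizzi and Tiberio \cite{lrt} recently found a smooth rank-two distribution on $\R^4$ with $\mathcal X^0=\R^4$, and Wang and Zelenko \cite{wz} gave an equiregular counterexample in dimension nine.

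As far as we know, the result of \cite{br} on smooth Martinet surfaces has not been improved so far. Our first theorem brings it to the optimal dimension under the same assumption.

\begin{theorem}\label{THMsmooth}
Let $\Delta$ be a smooth rank-two totally nonholonomic distribution on a three-manifold $M$. If $\Sigma$ is a smooth submanifold, then $\mathcal X^x$ has Hausdorff dimension at most one for every $x\in M$.
\end{theorem}

We start from the observation made in \cite{br} that the flow along singular paths of bounded length distorts area by a bounded factor. To pass from measure to dimension, we count orbits. We surround the points where $\Delta$ is tangent to $\Sigma$ by a graph with few edges, each of them almost horizontal. This graph comes from Taylor approximation on a grid, as in Yomdin's quantitative Sard theorem \cite{yomdin}. Planar topology then shows that, among many orbits hitting the same edge, two must be very close.\\

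This argument allows $\Sigma$ to be singular. We say that $\Sigma$ is \emph{tame} if each of its points has a smooth chart in which $\Sigma$ is definable in some o-minimal expansion of the real field (see Appendix \ref{APPdef}). For instance, $\Sigma$ is tame if it is locally diffeomorphic to an analytic or subanalytic set. This is a condition on the set $\Sigma$ only. We denote by $\Sing(\Sigma)$ the set of points of $\Sigma$ near which it is not a $C^2$ submanifold.

\begin{theorem}\label{THMtangent}
Let $\Delta$ be a smooth rank-two totally nonholonomic distribution on a three-manifold $M$. Assume that $\Sigma$ is tame and that
\begin{equation}\label{ASS}
\text{every $C^1$ arc contained in $\Sing(\Sigma)$ is tangent to $\Delta$.}
\end{equation}
Then $\mathcal X^x$ has Hausdorff dimension at most one for every $x\in M$.
\end{theorem}

Theorem \ref{THMtangent} contains Theorem \ref{THMsmooth} as well as both main theorems of \cite{br}. Assumption (\ref{ASS}) can be dropped if tameness is required of the distribution. We say that $\Delta$ is \emph{tame} if each point of $\Sigma$ has a smooth chart in which $\Delta$ is the kernel of a smooth one-form whose coefficients are definable in some o-minimal expansion of the real field. Given a Riemannian metric on $M$, let $\mathcal X^{x,L}$ be the set of end-points of singular horizontal paths issued from $x$ with length at most $L$.

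\begin{theorem}\label{THMtame}
Let $\Delta$ be a smooth and tame rank-two totally nonholonomic distribution on a complete Riemannian three-manifold $M$. For all $x\in M$ and $L>0$, the set $\mathcal X^{x,L}$ is covered by finitely many singular horizontal paths. In particular $\mathcal H^1(\mathcal X^{x,L})<\infty$, and $\mathcal X^x$ has Hausdorff dimension at most one.
\end{theorem}

For analytic distributions this is due to \cite{bfpr}, where the paths are moreover shown to be semianalytic. As in that paper, the main point is to exclude paths of finite length which cross the singular curves of $\Sigma$ infinitely often, and Stokes' formula is the main tool. Our proof needs neither resolution of singularities nor the theory of transition maps. It applies to smooth coefficients definable in $\R_{\mathrm{an},\exp}$, such as $e^{-1/y^2}$. Combined with the o-minimality theorem of Rolin, Speissegger and Wilkie \cite{rsw}, it also gives the following.

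\begin{corollary}\label{CORqa}
Let $1\le m_0\le m_1\le\cdots$ be such that $(m_k/k!)$ is log-convex and $\sum_k m_k/m_{k+1}=\infty$. The conclusions of Theorem \ref{THMtame} hold if, instead of being assumed tame, $\Delta$ is given in local charts by one-forms whose coefficients $f$ satisfy $|\partial^\alpha f|\le A^{|\alpha|+1}m_{|\alpha|}$ for some $A>0$ and all multi-indices $\alpha$.
\end{corollary}

Some assumption is needed in all these statements. Keeping a single vertical coordinate in the construction of \cite{lrt} gives a distribution on $\R^3$ with $\mathcal H^2(\mathcal X^0)>0$, whose Martinet surface is not tame. The mechanism, which goes back to Kupka \cite{kupka}, is an infinite sequence of binary choices between two sheets of $\Sigma$. We now adapt it to show that (\ref{ASS}) cannot be removed from Theorem \ref{THMtangent}, even for normal crossings, and that Corollary \ref{CORqa} fails in every Gevrey class of order greater than one.

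\begin{proposition}\label{PROPplanes}
For every $\nu>0$ there is a rank-two totally nonholonomic distribution on $\R^3$, of Gevrey class $1+1/\nu$, such that $\Sigma$ is the union of two transverse planes in suitable global coordinates and $\mathcal H^2(\mathcal X^0)>0$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{PROPplanes}]
Set $a(y)=e^{-y^{-\nu}}\sin(100\,y^{-\nu})$ for $y>0$ and $a(y)=0$ for $y\le0$. Cauchy's estimates on discs of radius a small multiple of $y$ show that $a$ is of Gevrey class $1+1/\nu$. Let $u=a(y)-z$ and let $\Delta$ be spanned by
$$
X^1=\partial_x,\qquad X^2=\partial_y+(3ux^2-2x^3)\,\partial_z .
$$
Then $[X^1,X^2]=6x(u-x)\,\partial_z$, and two more brackets with $X^1$ give $-12\,\partial_z$. So $\Delta$ is totally nonholonomic, and $\Sigma=\{x=0\}\cup\{x=u\}$ in the coordinates $(x,y,u)$. Horizontal paths satisfy $dz=0$ on the first plane and $dz=u^3dy$ on the second.

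Let $I_n=\{y>0\ \vert\ 2n\pi\le100\,y^{-\nu}\le(2n+1)\pi\}$ and $\delta_n=\int_{I_n}a^3>0$. Since $\delta_{n+1}/\delta_n\to e^{-6\pi/100}>3/4$, there is $n_0$ such that $\delta_{n+1}\ge\frac34\delta_n$ and $\int_{I_n}a^2\le\frac1{12}$ for $n\ge n_0$. Start from any point with $x=0$, $y\ge\max I_{n_0}$ and $0\le z\le2\delta_{n_0}$, and let $y$ decrease. Between the intervals $I_n$, keep $x=0$ and $z$ constant.

Suppose that we reach $I_n$ with $0\le z\le2\delta_n$. If $z\le\delta_n$, we cross $I_n$ with $x=0$. Otherwise we cross it along
$$
x=(a(y)-z)_+,\qquad dz/dy=(a(y)-z)_+^3 ,
$$
which is a horizontal path in $\Sigma$. In this case $z$ drops by at most $\delta_n$. Hence it stays positive, and $x=0$ at both ends of $I_n$. By convexity, the drop is at least
$$
\int_{I_n}(a-2\delta_n)_+^3\ \ge\ \delta_n-6\delta_n\int_{I_n}a^2\ \ge\ \frac{\delta_n}2 .
$$
In both cases we leave $I_n$ with $0\le z\le\frac32\delta_n\le2\delta_{n+1}$. The resulting path is Lipschitz in $y$ and tends to the origin. Thus $\mathcal X^0$ contains a half-strip of the plane $\{x=0\}$.
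\end{proof}

One may also ask whether the finiteness in Theorem \ref{THMtame} holds for smooth Martinet surfaces. It does not, and Theorem \ref{THMsmooth} is sharp in the following sense.

\begin{proposition}\label{PROPcantor}
There is a smooth rank-two totally nonholonomic distribution on $\R^3$ such that $\Sigma$ is a plane and $\mathcal X^0$ contains uncountably many disjoint arcs. In particular, $\mathcal X^0$ is not $\sigma$-finite for $\mathcal H^1$.
\end{proposition}

Here is the plan of the paper. Section \ref{SECtangent} reduces Theorems \ref{THMsmooth} and \ref{THMtangent} to a statement on a transverse arc, Proposition \ref{PROPMAIN}, which is proved in Section \ref{SECmain}. Section \ref{SECtame} contains the proof of Theorem \ref{THMtame}. Appendix \ref{APPdef} lists the facts on definable sets that we use, and Appendix \ref{APPcantor} contains the proof of Proposition \ref{PROPcantor}.

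\section{Proof of Theorems \ref{THMsmooth} and \ref{THMtangent}}\label{SECtangent}

A smooth submanifold is linear in suitable charts, so it is tame and has no singular points. It is therefore enough to prove Theorem \ref{THMtangent}. We begin with two facts which hold for every $\Delta$.

Locally, let $X^1,X^2$ be a frame of $\Delta$, let $\omega$ be a smooth one-form with kernel $\Delta$, and let $Y$ be a smooth vector field with $\omega(Y)=1$. Set $h:=\omega([X^1,X^2])$ and $\theta:=-i_Yd\omega$, so that $\Sigma=\{h=0\}$. The two-form $d\omega-\theta\wedge\omega$ has $Y$ in its kernel and takes the value $-h$ on $(X^1,X^2)$. Hence
\begin{equation}\label{KEY}
d\omega=\theta\wedge\omega\qquad\text{at every point of }\Sigma .
\end{equation}
This is the divergence estimate of \cite[Lemma 2.3]{br}, written with forms. The second fact is a version of \cite[Lemma 2.1]{br}.

\begin{lemma}\label{LEMtan}
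If $P\subset\Sigma$ is a $C^1$ surface, the set of $q\in P$ such that $T_qP=\Delta(q)$ is covered by countably many $C^1$ curves.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{LEMtan}]
Let $\mathcal F$ be the countable family of functions $X^{i_1}\cdots X^{i_j}h$, $j\ge0$. By induction, every iterated bracket of $X^1,X^2$ is the sum of a section of $\Delta$ and a vector field with coefficients in the ideal generated by $\mathcal F$. So the elements of $\mathcal F$ have no common zero. Given a point of tangency $q$, take an element of least order $j$ which does not vanish at $q$. Since $h(q)=0$, it has the form $X^if$ with $f\in\mathcal F$ and $f(q)=0$. As $X^i(q)\in T_qP$, the point $q$ lies on the $C^1$ curve $\{f|_P=0,\ d(f|_P)\ne0\}$.
\end{proof}

Assume now that $\Sigma$ is tame. It has empty interior, hence dimension at most two. Let $\Sigma^2$ be the set of points near which $\Sigma$ is a $C^2$ surface, and set
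$$
\Sigma_{tan}:=\{q\in\Sigma^2\ \vert\ T_q\Sigma=\Delta(q)\},\qquad \Sigma_{tr}:=\Sigma^2\setminus\Sigma_{tan}.
$$
The set $\Sigma_{tr}$ is open in $\Sigma$. By Lemma \ref{LEMtan} and fact (D2) of Appendix \ref{APPdef}, its complement in $\Sigma$ has Hausdorff dimension at most one. On $\Sigma_{tr}$, the $C^1$ line field $\Delta\cap T\Sigma$ defines a foliation, and a horizontal path contained in $\Sigma_{tr}$ stays in one leaf. Let $W$ be the union of the leaves having an end of finite length which converges to a point of $\Sigma_{tan}\cup\Sing(\Sigma)$.

Let $y\in\mathcal X^x\cap\Sigma_{tr}$ and follow a singular path from $y$ back to $x$. If it stays in $\Sigma_{tr}$, then $y$ is on the leaf of $x$. Otherwise, before its first exit from $\Sigma_{tr}$, it covers an end of the leaf of $y$. This end has finite length and converges to a point of $\overline{\Sigma^2}\setminus\Sigma_{tr}\subset\Sigma_{tan}\cup\Sing(\Sigma)$, so $y\in W$. Therefore it suffices to show that $W$ has Hausdorff dimension at most one.

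By (D3), we can cover $\Sigma$ by countably many open coordinate balls $\mathcal V$ with the following properties. The set $\Sigma$ is definable, and $\omega,\theta$ are defined, on a neighborhood of $\overline{\mathcal V}$. Moreover $\Sigma^2\cap\mathcal V$ has finitely many components, each homeomorphic to an open disc or an open annulus. Fix such a component $P$ and set
$$
S:=\Sigma_{tan}\cap P,\qquad B:=\Sing(\Sigma)\cap\overline{\mathcal V}.
$$
The set $B$ is compact, definable, of dimension at most one, and disjoint from $P$. In $\mathcal V$ we use the Euclidean metric. Since $P$ is orientable, the line field is spanned on $P\setminus S$ by a unit vector field $Z$ of class $C^1$.

Let $T\subset P\setminus S$ be a compact $C^1$ arc transverse to $Z$. We identify it with an interval through a parameter $t$ such that $\omega(\partial_t)=1$. For $L>0$, let $K_L$ be the set of $t\in T$ whose forward orbit under $Z$ has length at most $L$, converges to a point of $S\cup B$, and does not return to $T$.

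\begin{proposition}\label{PROPMAIN}
Under assumption (\ref{ASS}), the set $K_L$ has upper box dimension zero.
\end{proposition}

Let us conclude the proof. For each $P$, choose countably many arcs $T$ such that every half-orbit in $P\setminus S$ meets one of them. An end of a leaf as in the definition of $W$ eventually stays in some $P$ and converges to a point of the corresponding set $S\cup B$. It meets one of the arcs $T$, and it does so for a last time because its limit is not in $T$. Hence $W$ is contained in the union of the leaves through countably many sets $K_L$, associated with $Z$ or $-Z$.

Fix a Riemannian metric on $M$. The map sending $(t,s)$ to the point at signed distance $s$ from $t$ along its leaf is of class $C^1$ on an open subset of $T\times\R$. By Proposition \ref{PROPMAIN}, $K_L\times\R$ has Hausdorff dimension at most one. So the same holds for the union of the leaves through $K_L$, and then for $W$. This proves Theorems \ref{THMsmooth} and \ref{THMtangent}.

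\section{Proof of Proposition \ref{PROPMAIN}}\label{SECmain}

We call $\int_\sigma|\omega|$ the \emph{flux} of a curve $\sigma$. We first separate $T$ from $S\cup B$ by a graph with few edges, each of very small flux. Then we count the orbits which can reach a given edge.

\subsection{Construction of a barrier}

The next lemma is the only place where (\ref{ASS}) is used. If $B=\emptyset$, as in Theorem \ref{THMsmooth}, it is not needed, and we agree that $\dist(\cdot,B)=+\infty$.

\begin{lemma}\label{LEMflux}
Let $A_\eta:=\{q\in P\ \vert\ \dist(q,B)=\eta\}$. For small $\eta>0$ the set $A_\eta$ has dimension at most one, and its flux tends to zero with $\eta$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{LEMflux}]
The first assertion follows from (D2). Write $B$ as the union of a finite set $B_0$ and finitely many definable open $C^1$ arcs with ends in $B_0$, each of which is a graph over a coordinate axis. Fix $\kappa>0$. By (\ref{LENGTH}), the part of $A_\eta$ within distance $\kappa$ of $B_0$ has flux at most $C\kappa$, where $C$ is independent of $\eta$ and $\kappa$.

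For $\eta<\kappa/2$, the rest of $A_\eta$ lies within distance $\eta$ of finitely many compact subarcs, which depend only on $\kappa$. Consider one of them, say given by $x_2=\gamma_2(x_1)$, $x_3=\gamma_3(x_1)$, and let $E_\eta$ be its $\eta$-neighborhood. With $u_i:=x_i-\gamma_i(x_1)$, we have near the subarc
$$
\omega=\lambda_1\,dx_1+\lambda_2\,du_2+\lambda_3\,du_3 ,
$$
where the $\lambda_i$ are continuous. By (\ref{ASS}), $\lambda_1$ vanishes on the subarc. Hence (\ref{OSC}) gives
$$
\int_{A_\eta\cap E_\eta}|\omega|\le C\sup_{E_\eta}\bigl(|\lambda_1|+|u_2|+|u_3|\bigr),
$$
which tends to zero with $\eta$. Since $\kappa$ is arbitrary, the lemma follows.
\end{proof}

\begin{lemma}\label{LEMbarrier}
For every integer $N\ge1$ there is $C_0>0$ such that, for all small $r>0$, there is a closed subset $F$ of $P$ with the following properties:
\begin{itemize}
\item[(i)] $F$ is disjoint from $T$. It contains a neighborhood of $S$ in $P$, and all the points of $P$ which are sufficiently close to $B$.
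\item[(ii)] The boundary $G$ of $F$ in $P$ is a disjoint union of at most $C_0r^{-3}$ points (vertices) and open $C^1$ arcs (edges). Each end of an edge either converges to a vertex or leaves every compact subset of $P$.
\item[(iii)] Each edge has length at most $1$ and flux at most $C_0r^N$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{LEMbarrier}]
Consider the $O(r^{-3})$ closed cubes $Q$ of the grid of mesh $r$ which meet $P$. Let $\omega_Q$ be the Taylor polynomial of degree $N-1$ of $\omega$ at the center of $Q$. Then $|\omega-\omega_Q|\le\epsilon:=Cr^N$ on $Q$, for some $C>0$ independent of $r$ and $Q$. By Lemma \ref{LEMflux}, there is $\eta\in(0,\dist(T,B))$ such that $A_\eta$ has dimension at most one and flux at most $\epsilon$. Set
$$
F:=\bigl\{q\in P\ \vert\ \dist(q,B)\le\eta\bigr\}\ \cup\ \bigcup_Q\bigl\{q\in P\cap Q\ \vert\ \|\omega_Q|_{T_qP}\|\le2\epsilon\bigr\}.
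$$
The union over $Q$ contains all the points where $\|\omega|_{T_qP}\|\le\epsilon$, and only points where $\|\omega|_{T_qP}\|\le3\epsilon$. This gives (i) for small $r$.

The set $F$ is definable, so $G$ has dimension at most one. The trace of $G$ on a half-open cube of the grid is determined by that cube, by $\eta$, and by at most $27$ polynomial forms $\omega_Q$. These traces therefore belong to one definable family, which depends only on $P$, $B$ and $N$. By (D2) and (\ref{LENGTH}), each trace is a disjoint union of a bounded number of points and open $C^1$ arcs, of length $O(r)$. Each end of such an arc has a limit in $\overline P$. When this limit is in $P$, it lies in $G$; we then declare it a vertex and subdivide the arc containing it, if any. This proves (ii) and the bound on lengths.

Finally, a point $q\in G$ either belongs to $A_\eta$ or satisfies $\|\omega|_{T_qP}\|\le3\epsilon$. So each edge has flux at most $4\epsilon$.
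\end{proof}

\subsection{Counting the orbits}

The surface $P$ has finite area by (D4), so the constant
$$
\Lambda:=\bigl(L+\mathcal H^1(T)+1\bigr)\sup_{\mathcal V}|\theta|+\mathcal H^2(P)\sup_{\mathcal V}|d\theta|
$$
is finite. Fix $N$ and a small $r$, take $F$ and $G$ from Lemma \ref{LEMbarrier}, and let $n\le C_0r^{-3}$ be the total number of vertices and edges. By (i), the forward orbit of any $t\in K_L$ meets $F$, for the first time at a point $e(t)\in G$. Let $\gamma_t$ be the arc of orbit from $t$ to $e(t)$. These arcs are pairwise disjoint, because the orbits do not return to $T$.

\begin{claim}\label{CLAIM}
Let $t_1<\dots<t_{n+4}$ be points of $K_L$ such that all the $e(t_j)$ lie on the same edge $\sigma$. Then $t_{i+1}-t_i\le C_0e^{\Lambda}r^N$ for some $i$.
\end{claim}

\begin{proof}[Proof of Claim \ref{CLAIM}]
We view $P$ topologically as a sphere with one or two punctures. We call the punctures and the vertices of $G$ \emph{marked points}; there are at most $n+2$ of them. For $1\le i\le n+3$, let $\sigma_i$ be the subarc of $\sigma$ with ends $e(t_i)$ and $e(t_{i+1})$. Then
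$$
J_i:=[t_i,t_{i+1}]\cup\gamma_{t_i}\cup\gamma_{t_{i+1}}\cup\sigma_i
$$
is a Jordan curve, and $J_i\cap G=\sigma_i$. In a sufficiently thin flow box $T\times(-\delta,\delta)$, it consists of $[t_i,t_{i+1}]\times\{0\}$ and $\{t_i,t_{i+1}\}\times[0,\delta)$. Let $R_i$ be the component of the complement of $J_i$ in the sphere which contains $(t_i,t_{i+1})\times(0,\delta)$. The other points of the flow box which are not on $J_i$ lie in the other component.

\medskip\noindent\emph{Step 1: the discs $R_i$ are pairwise disjoint.} By the above, $R_i$ does not meet $T$. For $j\ne i,i+1$, the arc $\gamma_{t_j}$ starts outside $\overline{R_i}$ and can meet $J_i$ only at its final point. So $R_i$ meets none of the arcs $\gamma_{t_j}$, and contains none of the points $e(t_j)$. Let $\sigma'$ be the smallest subarc of $\sigma$ containing all these points. Each component of $\sigma'\setminus\sigma_i$ avoids $J_i$ and contains some $e(t_j)$, hence it avoids $R_i$. Thus $R_i$ meets none of the curves $J_l$. For $l\ne i$ it therefore lies in one component of the complement of $J_l$, and the flow box shows that this component is not $R_l$.

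\medskip\noindent\emph{Step 2: one disc is crossed by all the orbits which enter it.} By Step 1, some $R=R_i$ contains no marked point. In particular, $\overline R$ is a compact disc in $P$. Every point of $G\setminus\sigma_i$ can be joined to a marked point, along the closure of an edge, without meeting $J_i$. Hence $R\cap G=\emptyset$. Since $R$ is connected and contains points close to $T$, it follows that $R\cap F=\emptyset$. By (i), $\overline R\cap S=\emptyset$, so $Z$ is defined and nonzero on a neighborhood of $\overline R$.

Let $t\in(t_i,t_{i+1})$. Its orbit enters $R$. It cannot stay there, for the Poincar\'e--Bendixson theorem would give a closed orbit in $\overline R$, and then a zero of $Z$ in $R$. So it meets $J_i$ at a first time $s(t)>0$. This does not happen on $[t_i,t_{i+1}]$, which orbits reach from outside $\overline R$. By uniqueness of orbits, it does not happen on $\gamma_{t_i}$ or $\gamma_{t_{i+1}}$ either. Hence the orbit lands on $\sigma_i$. We denote this arc of orbit by $\gamma_t$ as well. Distinct values of $t$ give disjoint arcs.

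\medskip\noindent\emph{Step 3: comparison of fluxes.} The arcs $\gamma_t$, $\gamma_{t_i}$, $[t_i,t]$ and a subarc of $\sigma_i$ bound a subdomain of $R$. The last three have lengths at most $L$, $\mathcal H^1(T)$ and $1$. Stokes' formula for $\theta$ on this subdomain gives
\begin{equation}\label{THETA}
\Bigl|\int_{\gamma_t}\theta\Bigr|\le\Lambda\qquad\forall t\in(t_i,t_{i+1}).
\end{equation}
Let $\Phi(t,s)$ be the position at time $s$ of the orbit of $t$. It is a local $C^1$ diffeomorphism. By (\ref{KEY}), the Lie derivative of $\omega|_P$ along $Z$ is $\theta(Z)\,\omega|_P$, so that
$$
\Phi^*\omega=\exp\Bigl(\int_0^s\theta(Z)(\Phi(t,s'))\,ds'\Bigr)\,dt .
$$
The function $s(\cdot)$ is lower semicontinuous, so its graph $E$ over $(t_i,t_{i+1})$ is a Borel subset of the $C^1$ curve $\Phi^{-1}(\sigma)$. Moreover $\Phi$ is injective on $E$. By (iii) and (\ref{THETA}),
$$
C_0r^N\ge\int_\sigma|\omega|\ge\int_E|\Phi^*\omega|\ge e^{-\Lambda}\int_E|dt|\ge e^{-\Lambda}(t_{i+1}-t_i),
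$$
which proves the claim.
\end{proof}

Consider now a subset of $K_L$ whose points are at mutual distances greater than $C_0e^\Lambda r^N$. The injective map $t\mapsto e(t)$ sends at most one of its points to each vertex and, by Claim \ref{CLAIM}, at most $n+3$ to each edge. So this subset has at most $n(n+3)$ points. Hence $K_L$ is covered by $O(r^{-6})$ intervals of length $O(r^N)$, with constants independent of $r$. Its upper box dimension is therefore at most $6/N$. Since $N$ is arbitrary, Proposition \ref{PROPMAIN} is proved.

\section{Proof of Theorem \ref{THMtame}}\label{SECtame}

In this section $\Delta$ is tame. Singular paths may now cross curves transverse to $\Delta$ along which several sheets of $\Sigma$ meet, and change sheets there. In the first part we attach a positive number to each point of these curves and bound its variation between two crossings. In the second part we deduce that a short path issued from a given point does not reach them.

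\subsection{First part of the proof}

Fix $p\in\Sigma$ and a chart centered at $p$ in which $\omega$ is definable. Then $\Sigma=\{\omega\wedge d\omega=0\}$ and $\Sigma_{tr}$ are definable. We use the following local decomposition, which is of the same kind as Kurdyka's L-regular decompositions \cite{kurdyka}.

\begin{lemma}\label{LEMsectors}
In a neighborhood of $p$, the set $\Sigma$ coincides with the disjoint union of $\{p\}$ and finitely many subsets of $\Sigma$ of the following two types.
\begin{itemize}
\item[(i)] A \emph{branch} is an open $C^1$ arc of finite length with one end at $p$, which is either horizontal or everywhere transverse to $\Delta$.
\item[(ii)] A \emph{sector} is an open subset of $\Sigma_{tr}$ of the form $\phi(\operatorname{int}D)$, where
$$
D=\{(s,t)\ \vert\ 0\le s\le\epsilon,\ 0\le t\le w(s)\}.
$$
The function $w$ is Lipschitz, increasing, of class $C^1$ for $s>0$, and $w(0)=0$. The map $\phi$ is bi-Lipschitz on $D$, of class $C^2$ on $\operatorname{int}D$, and $\phi(0,0)=p$. On $\operatorname{int}D$, the function $\omega(\partial_t\phi)$ vanishes everywhere or nowhere. The two \emph{sides} $s\mapsto\phi(s,0)$ and $s\mapsto\phi(s,w(s))$, $s>0$, are $C^1$ parametrizations of initial pieces of two distinct branches.
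\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{LEMsectors}]
Recall that $\Sigma\setminus\Sigma_{tr}$ has dimension at most one. Split $\Sigma_{tr}$ into three definable sets such that, on the $i$-th set, the $i$-th component of the unit normal has absolute value at least $1/\sqrt3$. Apply cell decomposition to the $i$-th set, with $x_i$ as last coordinate. Up to a definable set of dimension at most one, $\Sigma$ becomes a finite disjoint union of graphs of $C^2$ functions with bounded gradient, over open subsets of coordinate planes.

Cut these open sets along the two diagonals. After permuting the planar coordinates and changing their signs, each piece lies in $\{|t|<s\}$. Decompose it into cells, compatibly with the zero set of the $dt$-coefficient of the pull-back of $\omega$. Keep the two-dimensional cells whose graphs accumulate at $p$. They have the form $\{0<s<\epsilon,\ g_0(s)<t<g_1(s)\}$ with $|g_j(s)|\le s$.

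By (D1), after decreasing $\epsilon$, the $g_j$ are $C^2$ with bounded first derivatives, and $w:=g_1-g_0$ is increasing. The inner distance of such a cell is comparable to the Euclidean one. So the function defined on it is Lipschitz and extends to the closure. Parametrizing its graph by $(s,t-g_0(s))$ gives $\phi$.

The sectors obtained in this way are disjoint and open in $\Sigma$. Near $p$, their complement in $\Sigma$ is a closed definable set of dimension at most one, which contains their sides. By (D1) and (D2), it consists near $p$ of $\{p\}$ and finitely many branches. It remains to decrease $\epsilon$ again. The two sides of a sector lie on distinct branches because $\phi$ is injective.
\end{proof}

For a point $q$ of a branch, we set
$$
\Theta(q):=\int_p^q\theta,\qquad\rho(q):=\int_p^qe^{-\Theta}|\omega| ,
$$
where the integrals are taken along the branch, and we set $\rho(p):=0$. The function $\rho$ is continuous, and it is positive exactly on the transverse branches. By a leaf of a sector we mean a leaf of the foliation restricted to that sector.

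\begin{lemma}\label{LEMcrossing}
There is $C>0$ such that the following holds in every sector.
\begin{itemize}
\item[(i)] No end of a leaf converges to a point of a horizontal side, and at most one end of one leaf converges to $p$.
\item[(ii)] Suppose that a leaf of finite length $\ell$ has ends $q,q'$, each of which is $p$ or lies on a side. Then $q$ and $q'$ differ from $p$ and lie on different sides. Both sides are transverse, and $\rho(q')\ge e^{-C\ell}\rho(q)$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{LEMcrossing}]
We use Stokes' formula for pull-backs of smooth forms by Lipschitz maps. The letter $C$ denotes constants depending only on the sector.

Let $\Psi(s,t)$ be the integral of $\phi^*\theta$ along the broken line from $(0,0)$ to $(s,0)$ to $(s,t)$. The form $\phi^*d\theta$ is bounded. By Stokes' formula on rectangles $[s,s']\times[0,t]\subset D$, the function $\Psi$ is Lipschitz and, almost everywhere,
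$$
\phi^*\theta-d\Psi=k\,ds\qquad\text{with}\quad|k(s,t)|\le Cw(s).
$$
Similarly, Stokes' formula on the part of $D$ above $[0,s]$ shows that
\begin{equation}\label{SIDES}
|\Psi-\Theta\circ\phi|\le Cw(s)\qquad\text{at }(s,0)\text{ and at }(s,w(s)).
\end{equation}
Write $\beta:=e^{-\Psi}\phi^*\omega=a\,ds+b\,dt$. Changing the sign of $\omega$ if necessary, we have either $b>0$ or $b\equiv0$ on $\operatorname{int}D$. The form $\beta$ is the pull-back of a smooth form by the Lipschitz map $(\phi,\Psi)$, and (\ref{KEY}) gives $d\beta=kb\,ds\wedge dt$.

For a $C^1$ function $u$ on an interval, with graph in $D$, let $f_u\,ds$ be the pull-back of $\beta$ by $s\mapsto(s,u(s))$. Thus $f_u=0$ if the graph is a leaf. Each of $f_0$ and $f_w$ vanishes identically if the corresponding side is horizontal, and has a constant nonzero sign if it is transverse. Given two such functions $u\le v$, set $m(s):=\int_{u(s)}^{v(s)}b(s,t)\,dt$. Since $b\ge0$, Stokes' formula between the two graphs shows that $m$ is locally Lipschitz and that
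\begin{equation}\label{ODE}
m'=f_v-f_u+\kappa\,m\qquad\text{with}\quad|\kappa(s)|\le Cw(s).
\end{equation}

\medskip\noindent\emph{Case I: $b\equiv0$.} The leaves are the vertical segments, and (\ref{ODE}) reads $f_u=f_v$. Hence $f_0(s)=a(s,t)=f_w(s)$. As $\beta$ does not vanish, both sides are transverse, and (i) is clear. For the leaf with abscissa $s$, the equality $f_0=f_w$ and (\ref{SIDES}) give $|\log\rho(q)-\log\rho(q')|\le Cw(s)$. Since $\phi$ is bi-Lipschitz, $w(s)\le C\ell$. This proves (ii).

\medskip\noindent\emph{Case II: $b>0$.} The leaves are graphs over open intervals. Suppose that a leaf has a common limit point with another leaf, or with a horizontal side, as $s$ tends to some $s_0$ from one direction. Between the two curves we have $m>0$ and $m'=\kappa m$, while $m(s)\to0$ as $s\to s_0$. This is impossible, and (i) follows.

Now let the leaf in (ii) be the graph of $u$ over $(s_0,s_1)$. Suppose that both ends lie in the closure of the same side, and let $f$ be the corresponding function $f_0$ or $f_w$. Apply (\ref{ODE}) between that side and the leaf. As $m(s_0)=m(s_1)=0$, we get $\int_{s_0}^{s_1}e^{-\int_{s_0}^s\kappa}f\,ds=0$. So the side is horizontal, which contradicts (i) at the end $s=s_1$. Hence the ends differ from $p$ and lie on different sides, both transverse by (i).

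Assume that the leaf goes from $(s_0,0)$ to $(s_1,w(s_1))$. Extend $u$ by zero on $[0,s_0]$ and take $v=w$. Then $m$ is continuous on $[0,s_1]$, vanishes at $0$ and $s_1$, and satisfies (\ref{ODE}) on $(0,s_0)$ and on $(s_0,s_1)$. Therefore
$$
\int_0^{s_0}e^{-\int_0^s\kappa}\,f_0\,ds=\int_0^{s_1}e^{-\int_0^s\kappa}\,f_w\,ds .
$$
The functions $f_0$ and $f_w$ have constant signs and $w$ is increasing. So this identity and (\ref{SIDES}) give
$$
|\log\rho(q)-\log\rho(q')|\le Cw(s_1).
$$
If the leaf goes from $(s_0,w(s_0))$ to $(s_1,0)$, we extend $u$ by $w$, work between $0$ and $u$, and obtain the same bound. In both situations $w(s_1)\le C|q-q'|\le C\ell$, because $w$ is Lipschitz and $\phi$ is bi-Lipschitz.
\end{proof}

\subsection{Second part of the proof}

\begin{proposition}\label{PROPlocal}
For every $p\in\Sigma$ and all sufficiently small $\delta>0$, the set $\mathcal X^{p,\delta}$ is the union of $\{p\}$ and finitely many compact horizontal arcs in $\Sigma$ issued from $p$.
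\end{proposition}

\begin{proof}[Proof of Proposition \ref{PROPlocal}]
Let $\mathcal V$ be a neighborhood of $p$ in which Lemma \ref{LEMsectors} holds. Take it so small that it avoids the far ends of the branches and the far boundaries $\phi(\{s=\epsilon\})$ of the sectors. For small $\delta$, paths of length at most $\delta$ issued from $p$ stay in $\mathcal V$. Uniform limits of equi-Lipschitz horizontal paths are horizontal. So any point of $\mathcal X^{p,\delta}\setminus\{p\}$ is reached by a shortest horizontal path $\gamma:[0,\bar\tau]\to\Sigma\cap\mathcal V$ issued from $p$. We parametrize it by Euclidean arc length; it is then injective.

Let $I\ni0$ be the closed set of times at which $\gamma$ is not in a sector. Call a \emph{gap} any nonempty open interval which is disjoint from $I$ and has both ends in $I$. On a gap, $\gamma$ runs through a whole leaf of a sector, and Lemma \ref{LEMcrossing}(ii) applies.

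We first check that a time $\tau\in I$ with $\rho(\gamma(\tau))>0$ is isolated in $I$. The point $\gamma(\tau)$ lies on a transverse branch $\Gamma$, and $\gamma$ maps all the times of $I$ near $\tau$ into $\Gamma$. Between two such times there is no gap, since the ends of a gap are mapped to distinct branches. Nor can $\gamma$ run along $\Gamma$, since $\gamma$ is horizontal. So $\tau$ is isolated.

Suppose that such a time $\tau_0$ exists. It is positive and isolated, so it is the right end of a gap $(\tau_1,\tau_0)$, and
$$
\rho(\gamma(\tau_1))\ge e^{-C(\tau_0-\tau_1)}\rho(\gamma(\tau_0))>0 .
$$
Repeating this, we get an infinite decreasing sequence $(\tau_j)$ in $I$ with $\rho(\gamma(\tau_j))\ge e^{-C\bar\tau}\rho(\gamma(\tau_0))$. Its limit is a non-isolated point of $I$ at which $\rho\circ\gamma$ is positive, a contradiction.

Hence $\gamma$ meets no transverse branch. By Lemma \ref{LEMcrossing}(ii) there is no gap, so $I=[0,\tau^*]$ for some $\tau^*$. If $\tau^*>0$, then $\gamma((0,\tau^*])$ lies in one horizontal branch, and $\tau^*=\bar\tau$ by Lemma \ref{LEMcrossing}(i). If $\tau^*=0$, then $\gamma$ follows the only leaf of some sector which converges to $p$. In both cases $\gamma$ is an initial piece of one of finitely many fixed arcs. The proposition follows by taking $\delta$ smaller than their lengths.
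\end{proof}

We can now prove Theorem \ref{THMtame}. We may assume that $x\in\Sigma$. For $y,y'\in\mathcal X^x$, let $d(y,y')$ be the infimum of the lengths of the horizontal paths joining them in $\Sigma$. This makes $\mathcal X^x$ a length space, which is locally compact by Proposition \ref{PROPlocal}.

This space is also complete. Indeed, a Cauchy sequence has a subsequence whose consecutive terms are joined in $\Sigma$ by horizontal paths with summable lengths. Since $M$ is complete and $\Sigma$ is closed, their concatenation extends to a horizontal path in $\Sigma$, whose end-point is the limit of the sequence for $d$.

In a complete locally compact length space, closed balls are compact \cite[Proposition 2.5.22]{bbi}. So $\mathcal X^{x,L}$ is covered by finitely many of the sets $\mathcal X^{p,\delta}$ of Proposition \ref{PROPlocal}. Since $\mathcal X^x=\bigcup_{L\in\N}\mathcal X^{x,L}$, the proof is complete.

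\appendix

\section{Definable sets}\label{APPdef}

An o-minimal expansion of the real field is a collection of subsets of the spaces $\R^n$, called definable, with the following properties. It contains the semialgebraic sets. It is stable under Boolean operations, products and projections. Its members in $\R$ are finite unions of points and intervals. A map is definable if its graph is, and a definable family is the family of fibers of a definable set over a parameter space.

Analytic functions restricted to compact boxes, together with the exponential, are definable in one such structure, $\R_{\mathrm{an},\exp}$; see \cite{vddm}. By \cite{rsw}, for a sequence $(m_k)$ as in Corollary \ref{CORqa}, the functions on compact boxes satisfying the bounds of that corollary are also definable in an o-minimal structure. This is why the corollary follows from Theorem \ref{THMtame}.

Derivatives of definable functions and tangent planes of definable surfaces are definable. We use the following standard results, for which we refer to \cite{vdd,vddm}.

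\begin{itemize}
\item[(D1)] \emph{Monotonicity.} A definable function on $(0,\epsilon)$ is of class $C^2$, and constant or strictly monotone, on some interval $(0,\epsilon')$.

\item[(D2)] \emph{Cell decomposition.} A definable set has a finite partition into $C^2$ cells, compatible with any finite collection of definable subsets. In a definable family, the number of cells can be bounded uniformly. A one-dimensional cell is a graph over an open interval of a coordinate axis. The points near which a definable set of dimension at most two is not a $C^2$ surface form a definable set of dimension at most one. In a definable surface, the boundary of a definable subset has dimension at most one, and so do all but finitely many level sets of a definable function.

\item[(D3)] \emph{Conic structure.} Let $A\subset\R^3$ be definable and let $\mathcal V$ be a sufficiently small open ball centered at $p$. Then $(A\cap\mathcal V)\setminus\{p\}$ is homeomorphic to $(0,1)\times(A\cap\partial\mathcal V)$. If $A$ is a $C^2$ surface, $A\cap\partial\mathcal V$ is a one-dimensional manifold with finitely many components, so the components of $A\cap\mathcal V$ are discs or annuli.

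\item[(D4)] \emph{Uniform finiteness.} The finite members of a definable family have bounded cardinality. A bounded definable set of dimension $d$ has finite $\mathcal H^d$ measure.
\end{itemize}

Let $(A_\lambda)$ be a definable family of subsets of $\R^3$ of dimension at most one, and let $u$ be a definable $C^1$ function on an open set $U$. For each $\lambda$, all but finitely many of the sets $A_\lambda\cap u^{-1}(c)$ are finite. By (D4) and the area formula, there is $C>0$ such that, for every $\lambda$ and every Borel set $E\subset U$,
\begin{equation}\label{OSC}
\int_{A_\lambda\cap E}|du|=\int_\R\#\bigl(A_\lambda\cap E\cap u^{-1}(c)\bigr)\,dc\le C\,\bigl(\sup_Eu-\inf_Eu\bigr).
\end{equation}
Applying this to the three coordinates gives
\begin{equation}\label{LENGTH}
\mathcal H^1(A_\lambda\cap E)\le C\diam E .
\end{equation}

\section{Proof of Proposition \ref{PROPcantor}}\label{APPcantor}

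\paragraph{The distribution.} Let $b,c:\R\to[0,\infty)$ be smooth functions which vanish outside $[0,1]$, with $|c'|\le1/2$. Set
$$
f:=x^3-c(y)x^2,\qquad H:=\tfrac34x^4-\tfrac23c(y)x^3,\qquad\omega:=dz+df+\bigl(b(y)-H-xz\bigr)\,dy .
$$
Since $H_x=xf_x$, we have $d\omega=x\,dy\wedge\omega-z\,dx\wedge dy$. Let $X^1=\partial_x-f_x\partial_z$ and $X^2$ be the sections of $\Delta:=\ker\omega$ which lift $\partial_x$ and $\partial_y$. Then $[X^1,X^2]=z\,\partial_z$, and three more brackets with $X^1$ give $-6\,\partial_z$. So $\Delta$ is totally nonholonomic and $\Sigma=\{z=0\}$. A graph $x=x(y)$ in $\Sigma$ is horizontal when
\begin{equation}\label{EQB}
\frac{d}{dy}f(x(y),y)=H-b .
\end{equation}

On each of the regions $\Omega_-=\{x\le0\}$ and $\Omega_+=\{x\ge c(y)\}$, we can use $(f,y)$ as continuous coordinates, with $f\le0$ and $f\ge0$ respectively. There $\partial H/\partial f=x$, so (\ref{EQB}) is a differential equation for $f$ which is locally Lipschitz in $f$. In each region, solutions are therefore unique and depend continuously on the data. Where $c=0$, the two equations combine into $df/dy=\frac34|f|^{4/3}-b$.

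We consider continuous graphs over $[0,1]$ issued from the origin and made of finitely many arcs. Each arc either lies on the axis $\{x=0\}$ where $b=0$, or solves (\ref{EQB}) in $\Omega_\pm$ with $x\neq0$. On $\Omega_\pm$ we have $f_x\ge x^2$ and $0\le H\le x^2f_x/3$. Since (\ref{EQB}) reads $f_x\,x'=c'x^2+H-b$, these graphs satisfy $x'\le\frac12+\frac13x^2$. Hence $x<1$ and $x'\le1$. If $b\le1$, they also satisfy $f\ge-1$, so $x\ge-1$. In that case their length is at most $4$, and they are singular horizontal paths once parametrized by arc length.

\paragraph{Finite patterns.} Take finitely many disjoint closed intervals in $(0,1)$, labeled \emph{opening} or \emph{closing} so as to form a balanced word of parentheses. For each interval, fix a smooth function which is positive in its interior and zero elsewhere. Let $c$ be a positive combination of the functions of the opening intervals. Let $b$ be a combination of those of the closing intervals, with coefficients to be chosen now.

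We build paths from left to right, starting with one path on the axis. Between the intervals, the paths will be at distinct positions, exactly one will be on the axis, and the number of those in $\{x>0\}$ will be the number of open parentheses.

On an opening interval, the path on the axis splits in two. One continues along the axis. The other follows the solution of (\ref{EQB}) in $\Omega_+$ with initial value $f=0$. It leaves the axis, because $H>0$ when $x\ge c>0$. The remaining paths follow (\ref{EQB}) in their own region, and stay distinct by uniqueness.

On a closing interval, we choose the coefficient of $b$ so that the path with the smallest positive $x$ reaches the axis at the right end of the interval. Its final value of $f$ is a continuous and strictly decreasing function of the coefficient, nonnegative at zero and negative for large values. So the coefficient is unique. It depends continuously on the initial position, and tends to zero with that position. The path which was on the axis moves into $\{x<0\}$, and stays there from then on by comparison with $f=0$.

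With $k$ pairs of intervals, we obtain $k+1$ paths with distinct positions at $y=1$. Choose one of them. Insert a new opening interval, followed by a new closing one, in the last stretch between intervals on which this path lies on the axis. Give the new opening interval a small coefficient $\epsilon>0$, and recompute the closing coefficients from left to right. By continuous dependence, as $\epsilon\to0$ the new pair $(b,c)$ tends to the old one in the $C^\infty$ topology. The new final positions tend to the old ones, and two of them tend to the position of the chosen path.

\paragraph{Passage to the limit.} Start from $b=c=0$, and at each stage double all the final positions, one after the other. We obtain pairs $(b_j,c_j)$ with $b_j<1$ and $|c_j'|<1/2$, and sets $E_j\subset[-1,0]$ of $2^j$ final positions. If the successive perturbations are small enough, $(b_j,c_j)$ converges in $C^\infty$ to a pair $(b,c)$, and $E_j$ converges to a Cantor set $E$.

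All our paths have length at most $4$. By Ascoli's theorem, every point of $E\times\{1\}\times\{0\}$ is joined to the origin by a path in $\{z=0\}$ which is horizontal for the limit distribution. For $1\le y\le2$, we continue these paths along the solutions of $x'=x^2/4$, which satisfy (\ref{EQB}). This gives uncountably many disjoint arcs of length at least one in $\mathcal X^0$, and proves Proposition \ref{PROPcantor}.

\begin{thebibliography}{99}

\bibitem{bfpr}
A.~Belotto da Silva, A.~Figalli, A.~Parusi\'nski and L.~Rifford.
Strong Sard conjecture and regularity of singular minimizing geodesics for analytic sub-Riemannian structures in dimension 3.
{\em Invent. Math.}, 229(1):395--448, 2022.

\bibitem{bpr}
A.~Belotto da Silva, A.~Parusi\'nski and L.~Rifford.
Abnormal singular foliations and the Sard conjecture for generic co-rank one distributions.
{\em Rev. Mat. Iberoam.}, 41(5):1599--1628, 2025.

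\bibitem{br}
A.~Belotto da Silva and L.~Rifford.
The Sard conjecture on Martinet surfaces.
{\em Duke Math. J.}, 167(8):1433--1471, 2018. Statements are numbered as in arXiv:1608.04122.

\bibitem{bbi}
D.~Burago, Y.~Burago and S.~Ivanov.
{\em A course in metric geometry}.
Graduate Studies in Mathematics 33, American Mathematical Society, 2001.

\bibitem{vdd}
L.~van den Dries.
{\em Tame topology and o-minimal structures}.
London Mathematical Society Lecture Note Series 248, Cambridge University Press, 1998.

\bibitem{vddm}
L.~van den Dries and C.~Miller.
Geometric categories and o-minimal structures.
{\em Duke Math. J.}, 84(2):497--540, 1996.

\bibitem{kupka}
I.~Kupka.
Counterexample to the Morse--Sard theorem in the case of infinite-dimensional manifolds.
{\em Proc. Amer. Math. Soc.}, 16:954--957, 1965.

\bibitem{kurdyka}
K.~Kurdyka.
On a subanalytic stratification satisfying a Whitney property with exponent 1.
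In {\em Real algebraic geometry (Rennes, 1991)}, Lecture Notes in Mathematics 1524, pages 316--322. Springer, 1992.

\bibitem{lrt}
A.~Lerario, L.~Rizzi and D.~Tiberio.
A sub-Riemannian endpoint map with no regular values.
Preprint, arXiv:2609.05991, 2026.

\bibitem{montgomery}
R.~Montgomery.
{\em A tour of subriemannian geometries, their geodesics and applications}.
Mathematical Surveys and Monographs 91, American Mathematical Society, 2002.

\bibitem{rsw}
J.-P.~Rolin, P.~Speissegger and A.~J.~Wilkie.
Quasianalytic Denjoy--Carleman classes and o-minimality.
{\em J. Amer. Math. Soc.}, 16(4):751--777, 2003.

\bibitem{wz}
B.~Wang and I.~Zelenko.
An equiregular counterexample to the Sard conjecture for sub-Riemannian endpoint maps.
Preprint, arXiv:2610.24080, 2026.

\bibitem{yomdin}
Y.~Yomdin.
The geometry of critical and near-critical values of differentiable mappings.
{\em Math. Ann.}, 264(4):495--515, 1983.

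\bibitem{zz}
I.~Zelenko and M.~Zhitomirskii.
Rigid paths of generic 2-distributions on 3-manifolds.
{\em Duke Math. J.}, 79(2):281--307, 1995.

\end{thebibliography}

\end{document}
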